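# Eventual Stationarity of Optimal Single-Channel Admission Control at Fixed Prices Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far threshold characterizations of stationary admission can be extended in the single-channel model of Jiang, Duan, and Huang. In that model, $I$ types of secondary users request the channel independently at fixed prices, and type $i$ occupies $i$ slots. We first show that a priority order is optimal for every horizon once it is optimal for horizon $2I-1$, and that this bound is tight. We then let the operator depart from the order in a bounded number of final slots, and show that no algorithmic characterization survives. There is one market, with rational data and a large fixed number of types, in which only the price of the longest type varies, and for which it is undecidable whether some priority order is exactly optimal whenever sufficiently many slots remain. If that number of slots is specified in binary, the question is EXPTIME-complete. The hard instances have exact ties between long-run margins, and such ties are necessary.

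## I. Introduction

A spectrum database operator who leases an idle channel to secondary users (SUs) must choose between short and long requests without knowing future demand. Backward induction gives the optimal choice, but its output is a table that grows with the horizon. The operator would prefer to rank the SU types once and always serve the highest-ranked requester.

Jiang, Duan, and Huang [1] studied when such a stationary policy is exactly optimal. For occupancies of one and two slots, they found closed-form thresholds on the price ratio [1, Theorem 1]. For longer occupancies and for $I$ types, they described thresholds obtained by optimizing over all slots of the horizon [1, Propositions 6 and 8].

Two questions remain. First, it is unclear whether the general thresholds have a *finite* description that is independent of the horizon. Second, a ranking may fail only near the deadline, where a short table would repair it. One would therefore like thresholds for *eventual* stationarity, meaning that one ranking is optimal whenever enough slots remain. We then say that the market *settles*.

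We answer both questions for given prices in the $I$-type model of [1].

- *A tight finite test for stationarity.* It suffices to check horizon $2I-1$, and $2I-2$ does not suffice (Theorem 1 and Proposition 1). The prices at which a ranking is always optimal are thus described by $O(I^3)$ linear inequalities.
- *Undecidability of settling.* We construct a market in which $I$, all request probabilities, and all prices but one are fixed rational numbers. Whether it settles is undecidable as a function of the remaining price. The prices at which it settles do not form a finite union of intervals, and the number of final slots needed has no computable bound (Theorem 2). This is our main result.
- *A lower bound on replacing backward induction.* In the same market, deciding whether an action is optimal with $n$ slots left is impossible in time polynomial in $\log n$ and the size of the price (Theorem 3). This needs no unproved complexity assumption.

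The lower bounds concern exact optimality, and we do not try to minimize $I$. They use exact ties between long-run margins. Without ties, every market settles (Proposition 5).

Section II reviews related work, and Section III gives the model. Section IV presents the finite test. Section V constructs the hard market, and Section VI derives the lower bounds. Section VII concludes. All proofs are in the appendices.

## II. Related Work

One line of work bounds the revenue lost by simple policies. Examples are switch-over policies for the stochastic knapsack [2] and simple prices for reusable resources [3], [4]. Like [1], we ask instead when a simple policy loses nothing.

If every type requests in every slot, the model becomes the unbounded knapsack problem. Its value is eventually linear plus periodic, from a computable point on [5], so settling is decidable in that case. For change-making, Kozen and Zaks [6] showed that if the greedy rule fails, it fails below the sum of the two largest coins. Theorem 1 is a stochastic counterpart of their bound. Turnpike theorems [7], [8] say that, far from the deadline, optimal actions are also optimal for the infinite horizon. They do not determine the choice among tied actions.

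The closest lower bound is that of Balaji *et al.* [9], who proved that finite-horizon Markov decision processes (MDPs) with a binary horizon are EXPTIME-complete. Their reduction designs the whole MDP. Varonka and Watanabe [10] studied whether value iteration reaches a given vector exactly, and proved decidability in several cases, including dimension two. General piecewise affine maps can simulate Turing machines [11], [12]. These results do not cover the present model, whose Bellman equation is a single scalar recursion with zero initial value and only two parameters per occupancy. We know of no earlier undecidability result for it.

We borrow the base-4 stack encoding of Siegelmann and Sontag [13]. Storing data in differences of values is related to the offset technique used in [9], and spacing positions so that their sums are distinct is the standard Sidon-set device. The new part is the mechanism of Section V, which makes the admission recursion compute.

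## III. System Model and Problem Formulation

One channel is available for a known number of slots. There are $I\ge2$ SU types. Type $i$ occupies $d_i=i$ consecutive slots and pays $r_i>0$. It requests the channel in each slot with probability $p_i\in(0,1)$, independently across types and slots. We call these data a *market*. Any market is an instance of the linear demand model of [1] at given prices, with slopes $(1-p_i)/r_i$.

When the channel is free, the operator sees the set $S$ of requesting types and admits at most one. The others leave. Action $0$ admits nobody, and we set $r_0=0$ and $d_0=1$.

We index time by the number $n$ of *remaining* slots. Action $i$ *fits* if $d_i\le n$. The optimal expected revenue from a free channel satisfies $V(0)=0$ and

$$
V(n)=\mathbb E\max\{Q_i(n): i\in S\cup\{0\},\ d_i\le n\},\qquad Q_i(n)=r_i+V(n-d_i). \tag{1}
$$

**Definition 1 (Admission Priority).** A *priority* is a total order $\succ$ on $\{0,1,\dots,I\}$. It selects the highest-ranked action in $S\cup\{0\}$ that fits. It is *optimal at $n$* if this action attains the maximum in (1) for every $S$.

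**Definition 2 (Stationarity and Settling).** A priority is an *optimal stationary policy* if it is optimal at every $n\ge1$. A market *settles by $n_0$* if some priority is optimal at every $n\ge n_0$. It *settles* if it settles by some $n_0$.

Below, "earlier" and "later" refer to the order of backward induction, that is, to increasing $n$. We write $x^+=\max\{x,0\}$.

## IV. A Finite Test for Stationary Admission

The test rests on the fact that a preference lasting $I$ slots lasts forever.

**Lemma 1 (Persistence).** *Let $n_1\ge\max\{d_i,d_j\}$. If $Q_i(n)\ge Q_j(n)$ for $n_1\le n<n_1+I$, then the same holds for all $n\ge n_1$.*

**Theorem 1.** *A priority that is optimal at all $n$ with $n_0\le n\le\max\{n_0,I\}+I-1$ is optimal at all $n\ge n_0$. In particular, a priority is an optimal stationary policy if and only if it is optimal at $n=1,\dots,2I-1$. For fixed request probabilities, this amounts to $O(I^3)$ homogeneous linear inequalities in the prices.*

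The next result shows that the last of these slots is needed.

**Proposition 1.** *Suppose that $r_i<p_1r_1$ for $1<i<I$, and consider a priority whose top three actions are $I\succ1\succ0$. For $I\le N\le2I-1$, it is optimal at all $n\le N$ if and only if*

$$
\frac{r_I}{r_1}\ \ge\ Ip_1+\frac{1-p_1}{(1-p_I)^{N-I}}. \tag{2}
$$

The proofs are given in Appendix A. The right side of (2) strictly increases with $N$, so $2I-1$ cannot be lowered for any $I$. Setting $N=2I-1$ gives a closed form, valid for all horizons, for the heavy-priority threshold left implicit in [1, Proposition 6]. For $I=2$ it is the threshold of [1, Theorem 1].

## V. A Market That Simulates a Machine

Theorem 1 decides whether a market settles by a given $n_0$. We now build a market for which the existence of $n_0$ cannot be decided.

In this market, $V(n)-n$ looks like a rising staircase with isolated peaks. Four peaks store a machine configuration. Long types produce smaller copies of these peaks and also raise the staircase. A copy can stay above the staircase only if all four peaks contribute to it at once. The surviving copies store the next configuration.

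### A. The Base Market

Set

$$
(p_1,p_2,p_3)=(\tfrac13,\tfrac12,\tfrac12),\qquad r_1=r_2=2,\qquad r_i=i-1+e_i\quad(i\ge3),
$$

where $e_3=0$. Each type $i\ge4$ is of one of three kinds:

- a *relay type*, with $e_i=0$;
- one of four *input types*, with $-1<e_i<0$ and $p_i=1/2$;
- an *unused type*, with $e_i=-1$ and $p_i=1/2$.

Write $u(n)=V(n)-n$ and $y(n)=u(n)-u(n-1)$. For $3\le i\le n$, the advantage of admitting type $i$ over admitting nobody is

$$
A_i(n)=Q_i(n)-Q_0(n)=e_i+u(n-i)-u(n-1).
$$

Type $i$ is *active* at $n$ if $A_i(n)>0$.

**Lemma 2 (Revenue Recursion).** *We have $-1/3\le u(n)\le0$ for all $n$, so unused types are never active. The first four values of $u$ are $0,-\frac13,-\frac29,-\frac29$. For $n\ge2$,*

$$
y(n)=-\tfrac13y(n-1)+F(n),\qquad F(n)=\tfrac13\,\mathbb E\max\big(\{0\}\cup\{A_i(n):i\in S,\ 3\le i\le n\}\big). \tag{3}
$$

### B. Peaks and Relays

The relay types form $J$ *relays*. Put $\ell=4(J+1)$. *Frame* $t$ consists of the slots $\ell t,\dots,\ell t+\ell-1$. It is divided into *cells* $0,\dots,J$ of four slots each. The *level* $L$ is the value of $u$ at the end of the most recently completed cell.

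Relay $j$ has an integer *lag* $k_j$, where $0<k_1<\dots<k_J$. It consists of the types in Table I, with $\alpha_j,\beta_j\in(0,1/3)$. The exception is relay $J$, which has no spike type, and for which we set $\alpha_J=0$. The occupancies of the input types will be multiples of $\ell$ larger than $\ell k_J$. Thus all occupancies are distinct.

**Table I. The Types of Relay $j$**

| Role | Occupancy | Request probability |
|---|---|---|
| Spike type | $\ell k_j$ | $3\alpha_j$ |
| First step type | $\ell k_j+4j$ | $3\beta_j$ |
| Second step type | $\ell k_j+4j+1$ | $\beta_j/(1-\beta_j)$ |

Frame $t\ge1$ has a *peak*, of height $u(\ell t)$, if $F(\ell t)>0$. Frame $0$ has a peak of height $0$. In frame $t$, relay $j$ *reads* the peak of frame $t-k_j$, if there is one.

**Lemma 3 (Frame Dynamics).** *Frame $0$ ends at level $-2/9$. Every later frame evolves as follows, where $L$ is the level at the start of the cell in question.*

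1. *In cell $0$, $u$ takes the values $L+f,\ L+\frac23f,\ L+\frac79f,\ L+\frac79f$, where $f=F(\ell t)$. Only spike types and input types contribute to $f$. A spike type is active exactly when its relay reads a peak of height $H>L$, and its advantage is then $H-L$.*
2. *In cell $j\ge1$, $u$ is constant. Its value is $L+\beta_j(H-L)^+$ if relay $j$ reads a peak of height $H$, and $L$ otherwise.*

*Moreover, if frame $t\ge1$ has a peak, then $A_3(\ell t+1)<0<A_3(\ell t+3)$.*

The proofs of Lemmas 2 and 3 are given in Appendix B. Call a peak *live* if it is above the level and at most $k_J$ frames old. The level never decreases, so a peak that is no longer live cannot affect any relay again.

### C. Machines and Lags

A *two-stack machine* has finitely many states and two stacks. Each stack holds an infinite sequence of digits from $\{1,3\}$. A state is of one of three kinds:

- a halting state, with no transition;
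- a push state, with one transition that pushes a specified digit on a specified stack;
- a pop state, with one transition for each possible top digit of a specified stack.

Such machines simulate Turing machines with constant slowdown, by holding one half of the tape on each stack. By keeping a parity bit in the state, we may assume that no transition leads from a state to itself.

Represent a stack $s_1s_2\cdots$ by $\sum_k s_k4^{-k}$. This number lies in $[\frac13,\frac12]$ if $s_1=1$ and in $[\frac56,1]$ if $s_1=3$. A configuration is then a state $q$ and a pair $x=(x_1,x_2)$. Number the transitions $\tau=1,\dots,K$. Each has an affine update $\varphi_\tau$ and an affine *guard* $G_\tau$, shown in Table II.

**Table II. Transitions Acting on Stack $v$**

| Transition | New value of $x_v$ | Guard |
|---|---|---|
| Push $s$ | $(x_v+s)/4$ | $8$ |
| Pop $1$ | $4x_v-1$ | $32-48x_v$ |
| Pop $3$ | $4x_v-3$ | $48x_v-32$ |

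Define

$$
(z_0,z_1,z_2,z_3)(x)=(0,\ 1,\ 1+x_1,\ 1+x_1+x_2).
$$

Among the transitions leaving the current state, the one that the machine takes has guard in $[8,16]$. The other, if any, has guard at most $-8$ and gives a new value $x_v\le3$. Hence, for $b=0,\dots,3$,

$$
G_\tau(x)+z_b(\varphi_\tau(x))\ \begin{cases}\in[8,19]&\text{if }\tau\text{ is taken},\\ \le-3&\text{otherwise.}\end{cases} \tag{4}
$$

Give each state $q$ four offsets $\theta^q_0<\dots<\theta^q_3$, so that all offsets of all states are distinct powers of $4$. Let $\Theta$ be the largest offset, and put

$$
P=4\Theta(K+3),\qquad D_\tau=P+4\Theta\tau .
$$

For a transition $\tau$ from $q$ to $q'$ and for $a,b\in\{0,1,2,3\}$, introduce a relay $(\tau,a,b)$ with lag

$$
D_\tau+\theta^{q'}_b-\theta^q_a .
$$

Add one last relay with lag $D_{K+1}=2P-8\Theta$. These $J=16K+1$ lags are distinct and exceed $P$. We number the relays by increasing lag, and use $j$ and $(\tau,a,b)$ interchangeably as subscripts.

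**Lemma 4 (Coincidences).** *Consider four peaks, numbered $a=0,\dots,3$, in frames $B+\theta^q_a$.*

1. *All readings of them occur strictly between frames $B+P$ and $B+2P$. Relays of different transitions read them in disjoint intervals of frames. Relay $J$ reads them after all these intervals.*
2. *Let $\tau$ lead from $q$ to $q'$. In frame $B+D_\tau+\theta^{q'}_b$, called creation frame $(\tau,b)$, each peak $a$ is read by relay $(\tau,a,b)$. In any other frame, the relays of $\tau$ read at most one of the peaks.*
3. *If $\tau$ does not leave $q$, its relays read at most two of the peaks in any frame.*

The proof is given in Appendix C.

### D. Request Probabilities

We will store $x$ in four heights $H_a=H_0+\sigma z_a(x)$, where $\sigma>0$. Their consecutive differences are $\sigma$, $\sigma x_1$, and $\sigma x_2$. Hence there are rational constants $w_{\tau ab}$ such that, for all heights of this form,

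$$
\sum_aw_{\tau ab}=0,\qquad \sum_aw_{\tau ab}H_a=\sigma\big[G_\tau(x)+z_b(\varphi_\tau(x))\big]. \tag{5}
$$

Put $\mu_j=10^{-j}$ and $T_j=\mu_j+\dots+\mu_J$. Fix a rational $\delta>0$ with

$$
\delta\max_{j<J}|w_j|\le\mu_J/100 . \tag{6}
$$

The last parameter is a small rational $\varepsilon>0$. Constants in $O(\cdot)$ depend only on the machine and the choices made so far. We tie $\beta_j$ to $\alpha_j$ by

$$
\big(1-\tfrac79\alpha_j\big)(1-\beta_j)=1-\varepsilon\mu_j . \tag{7}
$$

By Lemma 3, a relay acting alone on a peak $H>L$ then raises the level by exactly $\varepsilon\mu_j(H-L)$, whatever $\alpha_j$ is. This lets us choose the $\alpha_j$ sequentially and keep them rational.

**Proposition 2 (Calibration).** *For all sufficiently small rational $\varepsilon>0$, there are rational relay parameters in the required ranges that satisfy (7) and*

$$
\alpha_j=\varepsilon(T_j+\delta w_j)+O(\varepsilon^2)\qquad(j<J), \tag{8}
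$$

*and that have the following property.*

*Let peaks of heights $H_0\le\dots\le H_3$ lie in frames $B+\theta^q_0,\dots,B+\theta^q_3$, and let $\tau$ leave $q$. Suppose that, from creation frame $(\tau,0)$ through creation frame $(\tau,3)$, these peaks stay above the level, no other live peak is read, and no input type is active. Then the heights $H'_b$ of the peaks in the creation frames satisfy exactly*

$$
H'_b-H'_0=\varepsilon\delta\sum_a(w_{\tau ab}-w_{\tau a0})H_a . \tag{9}
$$

The proof is given in Appendix D.

### E. Running the Machine

**Definition 3 (Encoding).** The market *encodes* a configuration $(q,x)$ at base $B$ if the following holds at the start of frame $B+P$. There are exactly four live peaks, and they lie in frames $B+\theta^q_a$. For some $\sigma>0$, their heights satisfy

$$
H_a=H_0+\sigma z_a(x),\qquad \sigma\le H_a-L\le20\sigma .
$$

The differences between the peaks are exact, while their distance from the level is only bounded. This is why errors do not accumulate.

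**Proposition 3 (One Step).** *The following holds for all sufficiently small $\varepsilon$, uniformly over configurations. Suppose that the market encodes $(q,x)$ at base $B$, and that no input type is active from frame $B+P$ on. If $q$ is halting, then $u$ is constant from frame $B+2P$ on. Otherwise, the market encodes the next configuration at a base strictly between $B$ and $B+2P$.*

It remains to load the input. Let $q_0$ be the initial state. Give the input types the occupancies $i_a=\ell(k_J+\theta^{q_0}_a)$, and set $I=i_3$. All types up to $I$ that have not been assigned a role are unused.

**Proposition 4 (Loading).** *For all sufficiently small rational $\varepsilon$, there are rational prices for types $i_0,i_1,i_2$ and rational constants $\rho_0$ and $\rho_1>0$ with the following property. For every stack value $\xi$, the market with $r_I=\rho_0+\rho_1\xi$ encodes $(q_0,(\frac13,\xi))$ at base $k_J$, and no input type is active at any $n>I$.*

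The proofs of Propositions 3 and 4 are given in Appendices E and F.

## VI. Limits on Characterizing and Computing the Optimal Policy

We now apply the construction to a universal machine.

**Theorem 2.** *There are an integer $I$, rational probabilities $p_1,\dots,p_I\in(0,1)$, and positive rational prices $r_1,\dots,r_{I-1}$ for which the following statements hold.*

1. *Given a positive rational $r_I$, it is undecidable whether the market settles. The problem is complete for the recursively enumerable sets.*
2. *No computable function of $r_I$ bounds the least $n_0$ by which the market settles, over the prices at which it does settle.*
3. *The set of prices $r_I$ at which the market settles is not a finite union of intervals.*

**Theorem 3.** *For the same fixed data, deciding whether the market settles by $N$, given $r_I$ and $N$ in binary, is EXPTIME-complete. Consequently, no algorithm decides whether a given action attains the maximum in (1), for given $n$ and $S$, in time polynomial in $\log n$ and the size of $r_I$.*

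The proofs are given in Appendix G. When the simulated machine runs forever, the failure to settle appears in one simple decision. If type $3$ is the only requester, then admitting it is strictly optimal for infinitely many $n$, and rejecting it is strictly optimal for infinitely many others. Allowing arbitrary time-independent rules in place of priorities therefore does not restore decidability.

The following standard turnpike statement, proved in Appendix H for completeness, marks the limit of these lower bounds.

**Proposition 5.** *In every market, $V(n)-V(n-1)$ converges geometrically to a limit $g$. If the long-run margins $r_i-gd_i$, $0\le i\le I$, are pairwise distinct, then the market settles.*

In our hard instances $g=1$, and type $3$ and all relay types are tied with action $0$. The revenue at stake in these decisions tends to zero geometrically. Theorems 2 and 3 thus rule out exact characterizations, but they do not rule out good approximations.

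## VII. Conclusion and Future Work

For the fixed-price model of [1], optimality of a priority in all slots has a finite description, and $2I-1$ is exactly the horizon that must be checked. Optimality in all but boundedly many final slots has no algorithmic description, even when only one price varies.

Two questions remain open. One is the smallest number of types for which settling is undecidable. The other is whether undecidability persists when the operator also optimizes prices against linear demand.

## Appendix A: Proofs of Lemma 1, Theorem 1, and Proposition 1

*Lemma 1.* For $n\ge I$ all actions fit, so (1) has the form $V(n)=\Phi(V(n-1),\dots,V(n-I))$. The map $\Phi$ is nondecreasing in each argument. Adding a constant to all its arguments adds that constant to its value. Hence, for each action $i$ and each $n\ge I+d_i$,

$$
Q_i(n)=\Phi(Q_i(n-1),\dots,Q_i(n-I)).
$$

Both $Q_i$ and $Q_j$ obey this recursion for $n\ge n_1+I$. The claim follows from monotonicity by induction. ∎

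*Theorem 1.* A priority is optimal at $n$ if and only if

$$
Q_i(n)\ge Q_j(n)\quad\text{whenever } i\succ j,\ i\succeq0,\text{ and both actions fit.} \tag{10}
$$

Sufficiency is immediate. For necessity, take $S=\{i,j\}\setminus\{0\}$. Applying Lemma 1 to each such pair, with $n_1=\max\{n_0,d_i,d_j\}$, proves the first two claims.

Let $W(n)$ be the expected revenue of the priority itself. It is linear in the prices. By induction on $n$, (10) holds for all $n\le2I-1$ if and only if it does so with $W$ in place of $V$, since either condition forces $W=V$ on that range. This gives $O(I^3)$ linear inequalities. ∎

*Proposition 1.* We always have $V(n)\ge V(n-1)+p_1r_1$. Hence $Q_i<Q_0<Q_1$ for $1<i<I$, and the priority is optimal at $n$ exactly when $n<I$ or $Q_I(n)\ge Q_1(n)$.

Put $U(n)=W(n)-np_1r_1$ and $s=r_I-Ip_1r_1$. Then $U(n)=0$ for $n<I$, and

$$
U(n)=p_I\big(s+U(n-I)\big)+(1-p_I)U(n-1)\qquad(n\ge I).
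$$

For $I\le n\le2I-1$, this gives $U(n-1)=s\big(1-(1-p_I)^{n-I}\big)$. If the priority is optimal below $n$, it follows that

$$
Q_I(n)-Q_1(n)=s(1-p_I)^{n-I}-(1-p_1)r_1 .
$$

These expressions are nonnegative for all $I\le n\le N$ exactly when the one for $n=N$ is. That condition is (2). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We have $u(0)=0$ and $u(1)=\frac23-1=-\frac13$. Let $n\ge2$, and assume that all earlier values lie in $[-\frac13,0]$. After subtracting $n-1$, the values of actions $1$, $2$, $0$, and $i\ge3$ are respectively

$$
2+u(n-1),\qquad 1+u(n-2),\qquad u(n-1),\qquad e_i+u(n-i).
$$

So type $1$ is best and type $2$ is second best. The events "type $1$ requests," "type $2$ requests but type $1$ does not," and "neither requests" each have probability $\frac13$. Therefore

$$
u(n)=\tfrac13\Big[u(n-1)+u(n-2)+\mathbb E\max\big(\{u(n-1)\}\cup\{e_i+u(n-i):i\in S,\ 3\le i\le n\}\big)\Big]. \tag{11}
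$$

Each of the three terms lies in $[-\frac13,0]$, which completes the induction. Subtracting $u(n-1)$ gives (3). Direct substitution gives $u(2)=u(3)=-\frac29$. ∎

*Lemma 3.* We proceed cell by cell. The induction hypothesis at the first slot $n$ of a cell is that $y(n-1)=0$, that $y(n-2)\ge0$, and that every earlier value of $u$ other than a peak is at most $L=u(n-1)$. By Lemma 2, it holds at $n=4$.

The values computed below stay at least $L$ throughout the cell. Consequently, a type $i\ge4$ can be active in a slot $n'$ of the cell only if $n'-i$ is the slot of a peak. This requires $i\equiv n'\pmod\ell$. Hence spike and input types can be active only in the first slot of cell $0$. The two step types of relay $j$ can be active only in the first and second slots of cell $j$, respectively. For type $3$, we have

$$
A_3(n')=-y(n'-1)-y(n'-2).
$$

*Cell $0$.* Type $3$ is inactive at $n$, so $y(n)=f$ with $f$ as stated. Next, $A_3(n+1)=-f$, so $y(n+1)=-f/3$. Then $A_3(n+2)=-2f/3$, so $y(n+2)=f/9$. Finally, $A_3(n+3)=2f/9$. Since $p_3=\frac12$,

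$$
y(n+3)=-\frac f{27}+\frac16\cdot\frac{2f}9=0 .
$$

This proves item 1 and the claim about $A_3$.

*Cell $j\ge1$.* If relay $j$ reads no peak above $L$, then no type is active and $y=0$ throughout. Otherwise, the first step type gives $y(n)=\beta_j(H-L)$. The second step type then has advantage $(1-\beta_j)(H-L)$, so

$$
y(n+1)=-\tfrac13\beta_j(H-L)+\frac{\beta_j}{3(1-\beta_j)}(1-\beta_j)(H-L)=0 .
$$

Type $3$ is inactive throughout, because all the increments in its advantage are nonnegative. Hence $y(n+2)=y(n+3)=0$. This proves item 2, and also covers the remaining cells of frame $0$.

In both cases the induction hypothesis holds at the next cell. ∎

## Appendix C: Proof of Lemma 4

Let $\tau$ lead from $q''$ to $q'$, so that $q''\ne q'$. Relay $(\tau,a,b)$ reads peak $c$ in frame

$$
B+D_\tau+\theta^q_c+\theta^{q'}_b-\theta^{q''}_a .
$$

This lies strictly between $B+D_\tau-\Theta$ and $B+D_\tau+2\Theta$. Relay $J$ reads peak $c$ in frame $B+D_{K+1}+\theta^q_c$. Item 1 follows.

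Suppose that, in the same frame, relay $(\tau,\tilde a,\tilde b)$ reads a peak $\tilde c\ne c$. A sum of three powers of $4$ determines its terms, so we have an equality of multisets

$$
\{\theta^q_c,\ \theta^{q'}_b,\ \theta^{q''}_{\tilde a}\}=\{\theta^q_{\tilde c},\ \theta^{q'}_{\tilde b},\ \theta^{q''}_a\}.
$$

If $q''=q$, comparing the offsets of $q'$ gives $b=\tilde b$. Since $c\ne\tilde c$, we then get $a=c$, so the frame is creation frame $(\tau,b)$. Conversely, all four peaks are read in that frame, by the choice of lags. This proves item 2.

If $q''\ne q$, comparing the offsets of $q''$ gives $a=\tilde a$. Then $\theta^q_{\tilde c}=\theta^{q'}_b$, so there is at most one possible $\tilde c$. This proves item 3. ∎

## Appendix D: Proof of Proposition 2

Fix $\tau$. We choose the four numbers $\alpha_{\tau ab}$ for $b=0,1,2,3$ in turn, as rational functions of $\varepsilon$ with rational coefficients. Equation (7) then determines the $\beta_{\tau ab}$.

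Let $L_b$ be the level at the start of creation frame $(\tau,b)$. Because $H_0\le\dots\le H_3$, Lemmas 3 and 4 give

$$
H'_b=L_b+\sum_a\omega_{ab}(H_a-L_b),\qquad \omega_{ab}=\alpha_{\tau ab}\prod_{a'>a}(1-3\alpha_{\tau a'b}). \tag{12}
$$

For $b=0$, set $\alpha_{\tau a0}=\varepsilon(T_{\tau a0}+\delta w_{\tau a0})$.

Now let $b\ge1$. Consider the frames from creation frame $(\tau,0)$ up to, but excluding, creation frame $(\tau,b)$. By Lemma 4, the level changes in only two kinds of them:

- Frames in which a single relay $j$ reads a single peak $H_a$. By (7), the update is $L\mapsto L+\varepsilon\mu_j(H_a-L)$. It does not depend on $\alpha_j$.
- Creation frames $(\tau,b')$ with $b'<b$. Their parameters have already been chosen.

Each update replaces $L$ by a linear combination of $L,H_0,\dots,H_3$ whose coefficients sum to one. Thus

$$
L_b=L_0+\sum_a\lambda_a(H_a-L_0),
$$

where the $\lambda_a$ are rational functions of $\varepsilon$ that are already determined. They do not depend on $L_0$ or on the heights.

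To first order, a reading of peak $a$ by relay $j$ adds $\frac79\alpha_j+\beta_j=\varepsilon\mu_j+O(\varepsilon^2)$ to $\lambda_a$. In the frames considered, peak $a$ is read by exactly the relays numbered from $(\tau,a,0)$ up to, but excluding, $(\tau,a,b)$. Therefore

$$
\lambda_a=\varepsilon(T_{\tau a0}-T_{\tau ab})+O(\varepsilon^2).
$$

Put $c_a=\omega_{a0}+\varepsilon\delta(w_{\tau ab}-w_{\tau a0})$, and choose

$$
\omega_{ab}=c_a-\lambda_a\,\frac{1-\sum_{a'}c_{a'}}{1-\sum_{a'}\lambda_{a'}} .
$$

Summing over $a$ shows that the fraction equals $1-\sum_a\omega_{ab}$. Substitution in (12) then gives

$$
H'_b=L_0+\sum_ac_a(H_a-L_0).
$$

Subtracting the formula for $H'_0$ and using the first identity in (5) yields (9).

We recover $\alpha_{\tau ab}$ from (12) in the order $a=3,2,1,0$. The expansions above give

$$
\omega_{ab}=c_a-\lambda_a+O(\varepsilon^2)=\varepsilon(T_{\tau ab}+\delta w_{\tau ab})+O(\varepsilon^2),
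$$

and hence (8). All denominators tend to $1$ as $\varepsilon\to0$. Different transitions have different relays, so their choices do not conflict.

Finally, $\mu_j\le T_j<\frac{10}9\mu_j$ and (6) imply $0<\frac79(T_j+\delta w_j)<\mu_j$. By (7) and (8), for small $\varepsilon$ and $j<J$, both $\alpha_j$ and $\beta_j$ are positive and $O(\varepsilon)$. Also $\beta_J=\varepsilon\mu_J$. So all parameters lie in the required ranges. ∎

## Appendix E: Proof of Proposition 3

Let $L$ and $L^*$ be the levels at the starts of frames $B+P$ and $B+2P$. Call the four encoding peaks the *sources*, and put $h_a=H_a-L\in[\sigma,20\sigma]$.

All lags exceed $P$, so no peak created in this period is read during it. The only live peaks read are therefore the sources. Each source is read once by each relay, in the order $1,\dots,J$. The level rises by $O(\varepsilon\sigma)$ in total. For small $\varepsilon$, the sources thus stay above the level, at distances $h_a+O(\varepsilon\sigma)$.

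Consider a frame that starts at level $\tilde L$. Let $\mathcal C$ be the set of sources read in it, and let $j(a)$ be the relay that reads $a\in\mathcal C$. Two or more spike types request together with probability $O(\varepsilon^2)$. By Lemma 3 and (7), the frame therefore raises the level by

$$
\varepsilon\sum_{a\in\mathcal C}\mu_{j(a)}h_a+O(\varepsilon^2\sigma). \tag{13}
$$

Suppose that this frame has a peak, of height $H'$. By Lemma 4, relay $J$ has not yet read any source. By (8),

$$
H'-\tilde L=\varepsilon\sum_{a\in\mathcal C}(T_{j(a)}+\delta w_{j(a)})h_a+O(\varepsilon^2\sigma).
$$

For $a\notin\mathcal C$, let $j(a)\le J$ be the next relay to read $a$. Summing (13) over this frame and all the remaining frames of the period gives

$$
L^*-\tilde L=\varepsilon\sum_{a=0}^3T_{j(a)}h_a+O(\varepsilon^2\sigma).
$$

Subtracting, we obtain

$$
H'-L^*=\varepsilon\delta\sum_{a\in\mathcal C}w_{j(a)}h_a-\varepsilon\sum_{a\notin\mathcal C}T_{j(a)}h_a+O(\varepsilon^2\sigma). \tag{14}
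$$

*Case 1: the frame is not a creation frame of a transition leaving $q$.* Then $|\mathcal C|\le2$ by Lemma 4. By (6), the first term of (14) is at most $0.4\,\varepsilon\sigma\mu_J$. The subtracted term is at least $\varepsilon\sigma\mu_J$. Hence $H'<L^*$ for small $\varepsilon$.

*Case 2: the frame is creation frame $(\tau,b)$, where $\tau$ leaves $q$.* Then all four sources are read. Put $\sigma'=\varepsilon\delta\sigma$. By (5) and (14),

$$
H'_b-L^*=\sigma'\big[G_\tau(x)+z_b(\varphi_\tau(x))+O(\varepsilon)\big].
$$

Take $\varepsilon$ so small that the error in the brackets is at most $1$ in absolute value. If the machine does not take $\tau$, then (4) gives $H'_b<L^*$. If it takes $\tau$, then (4) gives

$$
\sigma'\le H'_b-L^*\le20\sigma' .
$$

The sources satisfy $H_0\le\dots\le H_3$, so Proposition 2 applies. Together with (5), it gives exactly

$$
H'_b=H'_0+\sigma'z_b(\varphi_\tau(x)).
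$$

At frame $B+2P$, the sources are at least $2P-\Theta>k_J$ frames old. If $q$ is halting, no live peak remains, and $u$ is constant from then on by Lemma 3.

Otherwise, let $\tau$ be the transition taken, let $q'$ be its destination, and put $B'=B+D_\tau<B+2P$. The live peaks are exactly the four in frames $B'+\theta^{q'}_b$. None is read before frame $B'+P$, so the level is still $L^*$ at that frame. The market therefore encodes $(q',\varphi_\tau(x))$ at base $B'$.

Every smallness condition on $\varepsilon$ was independent of $x$, $\sigma$, and $B$. ∎

## Appendix F: Proof of Proposition 4

No input type fits in frames $0,\dots,k_J$. Since $k_J<2P$, the only peak read in these frames is that of frame $0$. Each reading changes $u$ by $O(\varepsilon)$. Let $L_0$ be the level at the end of frame $k_J$. It is rational and does not depend on the input prices. For small $\varepsilon$, both $L_0$ and all peaks in frames $1,\dots,k_J$ lie in $[-\frac29,-\frac29+10^{-3}]$.

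These new peaks lie after frame $P$, so they are not read before frame $2P$. Hence no relay reads any peak in frames $k_J+1,\dots,k_J+\Theta$.

Put $\eta=1/100$, $\sigma=\eta/2000$, and $x=(\frac13,\xi)$. For $a=0,\dots,3$, define

$$
H_a=L_0+\eta+\sigma z_a(x),\qquad f_a=H_a-L_a,\qquad L_{a+1}=L_a+\tfrac79f_a,\qquad e_{i_a}=L_a+6f_a .
$$

The gaps $\gamma_a=L_0+\eta-L_a$ satisfy $\gamma_0=\eta$ and $\gamma_{a+1}=\frac29\gamma_a-\frac79\sigma z_a(x)$. Since $0\le z_a\le3$,

$$
(2/9)^a\eta-3\sigma\le\gamma_a\le(2/9)^a\eta .
$$

Because $4\sigma<(2/9)^4\eta<5\sigma$, it follows that

$$
0<f_a\le\eta+3\sigma,\qquad \sigma\le H_a-L_4\le8\sigma,\qquad H_a<-\tfrac15,\qquad -\tfrac29<e_{i_a}<-0.15 .
$$

We show by induction on $n\ge1$ that $u(n)\le-\frac15$, and that input type $i_a$ is active only at $n=i_a$. If $n>i_a$, the hypothesis and Lemma 2 give

$$
A_{i_a}(n)<-0.15-\tfrac15+\tfrac13<0 .
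$$

At $n=i_a$, the level is therefore $L_a$. The only active type is $i_a$, with advantage $e_{i_a}+u(0)-L_a=6f_a$. Its request probability is $\frac12$, so $F(i_a)=f_a$. By Lemma 3, it creates a peak of height $H_a$ and moves the level to $L_{a+1}$. This verifies the bound on $u$ for $n\le I$. For $n>I$, equation (11) does not involve $u(0)$, so $u(n)\le\max_{1\le m<n}u(m)$. The induction is complete.

The first input peak raises the level by $\frac79\eta>10^{-3}$, which puts it above all peaks of frames $1,\dots,k_J$. The peak of frame $0$ is too old to be live. The four input peaks are not read before frame $k_J+P$. So the market encodes $(q_0,x)$ at base $k_J$.

Only $z_3$ depends on $\xi$. Hence only $r_I=I-1+e_{i_3}$ varies, and it is affine in $\xi$ with slope $6\sigma$. ∎

## Appendix G: Proofs of Theorems 2 and 3

Fix the following two-stack machine. Its first stack starts as $111\cdots$, which has value $\frac13$. Its second stack holds a finite input word followed by $111\cdots$. The machine first pops the second stack up to and including the first digit $1$. Let $\nu$ be the number of digits $3$ popped.

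- If $\nu$ is odd, it halts.
- If $\nu$ is even and positive, it runs forever.
- If $\nu=0$, it runs a universal Turing machine with polynomial slowdown [14] on the rest of the word. Tape symbols are coded by blocks of digits, with a block of ones as the blank.

Apply Section V to this machine, with one rational $\varepsilon$ small enough for Propositions 2–4. This fixes all data except $r_I$. An input word determines a rational $\xi$, and hence $r_I$, in polynomial time.

Suppose that the machine halts within $T$ steps. By Propositions 3 and 4, $u$ is constant from frame $2P(T+2)$ on. Put

$$
N_T=2P\ell(T+2)+I .
$$

For $n\ge N_T$, all differences $Q_i(n)-Q_j(n)$ are constant. Ranking the actions by their values shows that the market settles by $N_T$.

Suppose instead that the machine runs forever. Then infinitely many frames have peaks. By Lemma 3, $A_3(n)$ is strictly positive infinitely often and strictly negative infinitely often. No fixed response to $S=\{3\}$ is eventually optimal, so the market does not settle.

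*Theorem 2.* The two preceding paragraphs reduce the halting problem to settling. By Theorem 1, settling by a given $n_0$ is decidable, so settling is recursively enumerable. This proves item 1. A computable bound on $n_0$ would make settling decidable, which proves item 2.

For item 3, take the words consisting of $\nu$ digits $3$, for $\nu=1,2,\dots$. Their prices $r_I$ strictly increase with $\nu$, and the market settles exactly when $\nu$ is odd. ∎

*Theorem 3.* By Theorem 1, it suffices to evaluate (1) up to $n=\max\{N,I\}+I-1$. The bit length of $V(n)$ is polynomial in $n$ and the size of $r_I$, so this takes exponential time.

For hardness, take any language in EXPTIME. Some Turing machine halts in exponential time on its members and runs forever on all other words. Given a word, we can compute in polynomial time the corresponding price $r_I$. We can also compute, in binary, a bound $T$ on the running time of the two-stack machine in the halting case. The word belongs to the language exactly when the market settles by $N_T$.

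Finally, $I$ is fixed. By Theorem 1, a constant number of queries about optimal actions at indices $n<N+2I$ therefore decides whether the market settles by $N$. Answering these queries in polynomial time would give $\mathrm P=\mathrm{EXPTIME}$, which contradicts the time hierarchy theorem [14]. ∎

## Appendix H: Proof of Proposition 5

Put $\Delta(n)=V(n)-V(n-1)$ and $\pi=\prod_i(1-p_i)>0$. For $n>I$, compare the maxima in (1) at $n$ and $n-1$ for the same set $S$. Their difference lies between the smallest and the largest of $\Delta(n-1),\dots,\Delta(n-I)$. It equals $\Delta(n-1)$ when $S$ is empty, which has probability $\pi$.

Let $[m,M]$ be the range of $I$ consecutive increments ending at $n$. All later increments lie in $[m,M]$. By induction on $k$,

$$
m+\pi^k(\Delta(n)-m)\le\Delta(n+k)\le M-\pi^k(M-\Delta(n)).
$$

The next $I$ increments therefore lie in an interval of length $(1-\pi^I)(M-m)$. So $\Delta(n)$ converges geometrically to some $g$, and

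$$
Q_i(n)-Q_j(n)\longrightarrow(r_i-gd_i)-(r_j-gd_j).
$$

If all these limits are nonzero for $i\ne j$, then ranking the actions by their long-run margins is optimal for all large $n$. ∎
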